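\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bX}{\mathbf{X}}

\title{Speckle as a Reference:\\ A Short Proof of Quantum-Limited Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Photon noise limits the precision with which intensity measurements determine a coherent field. Brady, Schulz and Wang showed that the best Cram\'er-Rao bound is one per mode, and argued that a network of $L$-mode interferometers approaches this limit with no reference beam. Here we give a short and complete proof for their network. Within each interferometer, any one mode sees the other $L-1$ as a Gaussian reference, so its Fisher information is given by a single integral. For a large Gaussian field this integral determines the bound per mode exactly, and the value is at most $1+1/(2(L-1)^2)$.
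\end{abstract}

\section*{Introduction}

A photon counter is blind to the phase of the field that reaches it. Holography recovers the phase by adding a strong reference, while phase retrieval relies on interference of the field with itself. Brady, Schulz and Wang~\cite{bsw} concluded that giving up the reference need not cost precision. Their system sends every group of $L$ out of $N$ modes through a small Fourier interferometer, and their main result is that its Cram\'er-Rao bound approaches the quantum limit of one per mode as first $N$ and then $L$ grows. We prove this result by treating each interferometer as a holographic measurement with a speckle reference. The contributions of this paper are:
\begin{enumerate}
\item to obtain the quantum limit and its equality condition from the trace of the Fisher information;
\item to replace the analysis of the network by one Gaussian integral and one variance bound; and
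\item to justify the inversion of the Fisher information, which yields the exact limit for every $L\ge2$.
\end{enumerate}

The closest earlier work is~\cite{bsw}, from which we take the model, the network and the observation that two groups through a given mode rarely overlap elsewhere. (A journal version appeared as~\cite{sbw}; our comparisons are with the preprint.) That argument uses a pairing of eigenvalues, a formula for the covariance of the phases of correlated Gaussian variables, and a block-by-block analysis of the covariance of the outputs. None of these is needed here. It also leaves two points open. Small off-diagonal entries are discarded before a nearly singular matrix is inverted, and a second moment is estimated where the bound involves a reciprocal. Our proof covers both points. One correction to the statement is necessary. If the global phase is fixed on a mode named in advance, as in~\cite{bsw}, then no reference-free system reaches the limit. We prove the result for the error modulo global phase, and also with the phase fixed on a suitably chosen mode.

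The same limit is familiar in quantum state estimation, where the trace constraint is due to Gill and Massar~\cite{gm} and measurements that spread the information evenly are called Fisher symmetric~\cite{li}. The continuous covariant measurement has this property at every pure state~\cite{hayashi}, and no finite measurement does~\cite{zh}. Haar-random bases have it approximately~\cite{lu,xyz}. These results give other routes to the bare existence of a good measurement. Their detectors mix all $N$ modes, however, so they do not apply to a network in which each detector sees only $L$.

Our tools are standard. The variance bound is Hoeffding's argument for $U$-statistics~\cite{hoeffding}. The inversion uses a classical inequality for set-inclusion matrices~\cite{wilson} and an estimate common in low-rank matrix recovery~\cite{tu}. We prove each where it is used.

\section*{Measurements and Fisher Information}

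This section establishes, in order, the lower bound and its equality condition, the optimality of holography, and the asymptotic optimality of phase retrieval.

A field $\bx\in\mathbb{C}^N$ produces the outputs
\[
\mathbf{y}=\boldsymbol\rho+\bA\bx,\qquad \bA^\dagger\bA=\bI,
\]
where $\boldsymbol\rho$ is a known non-negative reference and $\bA$ has rows $\ba_m^\dagger$. The detectors record independent Poisson counts with means $|y_m|^2$. We write $j=\sqrt{-1}$ and regard $\mathbb{C}^N$ as $\mathbb{R}^{2N}$, with inner product $\langle\mathbf{g},\bh\rangle=\re(\mathbf{g}^\dagger\bh)$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

Let $u_m=y_m/|y_m|$ and $\bv_m=u_m\ba_m$. The derivative of $|y_m|^2$ in the direction $\bh$ is $2|y_m|\langle\bv_m,\bh\rangle$, and a Poisson count carries information $1/|y_m|^2$ about its mean. The real $2N\times2N$ Fisher information matrix is therefore given by
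\begin{equation}\label{eq:J}
\langle\bh,\bJ\bh\rangle=4\sum_m\langle\bv_m,\bh\rangle^2 .
\end{equation}
We assume $y_m\neq0$. A dark output would simply be absent from this sum, and the lower bounds below would still hold.

\subsection*{Cram\'er-Rao Lower Bound}

The mean-square error of an unbiased estimator is at least $\Tr\bJ^{-1}$. Since $\Tr\bJ=4\sum_m\|\ba_m\|^2=4N$, the inequality between the arithmetic and harmonic means of the eigenvalues gives
\begin{equation}\label{eq:lower}
\Tr\bJ^{-1}\ge\frac{(2N)^2}{4N}=N,
\end{equation}
with equality exactly when $\bJ=2\bI$. Applying $2(\re z)^2=|z|^2+\re z^2$ to Eq.~\eqref{eq:J} gives
\[
\langle\bh,\bJ\bh\rangle=2\|\bh\|^2+2\re(\bh^T\overline{\bC}\bh),
\qquad \bC=\sum_m u_m^2\,\ba_m\ba_m^T .
\]
Because $\bC$ is symmetric, equality holds in Eq.~\eqref{eq:lower} if and only if $\bC=\mathbf{0}$.

\subsection*{Holographic Measurement}

As the reference amplitudes grow, $u_m\to1$ and $\bC\to\overline{\bA^T\bA}$. Phase-quadrature holography divides each mode among four detectors with weights $\frac12(1,j,-1,-j)$. The squares of these weights sum to zero, so $\bA^T\bA=\mathbf{0}$ and the bound tends to $N$.

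\subsection*{Phase Retrieval}

Now let $\boldsymbol\rho=\mathbf{0}$. Then $\langle\bv_m,j\bx\rangle=0$ and $\langle\bv_m,\bx\rangle=|y_m|$, so $\bJ(j\bx)=\mathbf{0}$ and $\bJ\bx=4\bx$. The null direction is the unobservable global phase. Aligning an estimate with $\bx$ makes its error orthogonal to $j\bx$. When there is no other null direction, the Cram\'er-Rao bound for this error is $\Tr\bJ^+$, where $\bJ^+$ is the pseudo-inverse~\cite{qian}. The remaining $2N-2$ eigenvalues sum to $4N-4$, so the argument for Eq.~\eqref{eq:lower} gives $\Tr\bJ^+\ge N-\frac34$. The quantum limit is again one per mode.

The network of~\cite{bsw} is as follows. Fix $Q\ge L\ge2$, and put $\omega=e^{2\pi j/Q}$ and $K=\binom{N-1}{L-1}$. Each group $t=\{n_1<\dots<n_L\}$ of modes has the $Q$ outputs
\[
y_{t,q}=\frac{z_{t,q}}{\sqrt{QK}},\qquad z_{t,q}=\sum_{l=1}^L\omega^{ql}x_{n_l},\qquad q=0,\dots,Q-1 .
\]
Every mode lies in $K$ groups, so $\bA^\dagger\bA=\bI$. The modes are independent circular Gaussian variables of equal variance. Scaling $\bx$ does not change $\bJ$, so we take $E|x_n|^2=1$, and then almost surely no output is dark.

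We prove that for $N\ge L+2$ the null space of $\bJ$ is almost surely spanned by $j\bx$, and that
\begin{equation}\label{eq:main}
\boxed{\;E\left|\frac1N\Tr\bJ^+-c_L\right|=O\!\left(\frac{\log N}{\sqrt N}\right),
\qquad 1\le c_L\le1+\frac1{2(L-1)^2},\;}
\end{equation}
where the constant $c_L$ is defined below. Implied constants depend only on $L$ and $Q$. The proof computes a block-diagonal matrix $\bD$, shows that $\bJ$ is close to $\bD$, and checks that the two remain close after inversion.

\paragraph{One mode against speckle.}
For $n=n_l\in t$, the $n$th entry of $\sqrt{QK}\,\bv_{t,q}$ is the unit vector $\bp_{t,q,n}\in\mathbb{R}^2$ in the direction of
\[
\omega^{-ql}z_{t,q}=x_n+g,\qquad g=\sum_{i\ne l}\omega^{q(i-l)}x_{n_i}.
\]
The $2\times2$ blocks of $\bJ$ are thus
\begin{equation}\label{eq:blocks}
\bJ_{nk}=\frac{4}{QK}\sum_{t\ni n,k}\ \sum_q\bp_{t,q,n}\,\bp_{t,q,k}^T .
\end{equation}
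Whatever $t$ and $q$ are, the reference $g$ is circular Gaussian with variance $L-1$ and is independent of $x_n$. Hence $\bD_n=4E[\bp_{t,q,n}\bp_{t,q,n}^T\mid x_n]$ depends only on $x_n$. Let $\bD$ be the block-diagonal matrix with blocks $\bD_n$.

Put $s=s_n=|x_n|^2/(L-1)$. After rotation and scaling, $x_n+g$ becomes $a+jb$, where $a$ and $b$ are independent normal variables with variance $\frac12$ and means $\sqrt s$ and $0$. The symmetry $b\mapsto-b$ shows that the eigenvectors of $\bD_n$ are $x_n$ and $jx_n$. The eigenvalue for $jx_n$ is
\[
4E\frac{b^2}{a^2+b^2}
=4\int_0^\infty E\big[b^2e^{-\tau(a^2+b^2)}\big]\,d\tau
=2\int_0^\infty\frac{e^{-s\tau/(1+\tau)}}{(1+\tau)^2}\,d\tau=2\eta,
\]
where
\[
\eta=\eta(s)=\int_0^1e^{-sr}\,dr=\frac{1-e^{-s}}{s}.
\]
Since $\Tr\bD_n=4$, the other eigenvalue is $4-2\eta$. Jensen's inequality gives $\eta\ge e^{-s/2}$, so $1-\eta^2\le s\eta$. Therefore
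\begin{equation}\label{eq:D}
1\le\Tr\bD_n^{-1}=1+\frac{(1-\eta)^2}{\eta(2-\eta)}
\le1+\frac{s^2\eta}{(1+\eta)^2}\le1+\frac{s^2}{4}.
\end{equation}
Define $c_L=E\Tr\bD_n^{-1}$. Because $Es^2=2/(L-1)^2$, this constant obeys the bounds in Eq.~\eqref{eq:main}.

\paragraph{Averaging over groups.}
A fraction $\epsilon=(L-1)/(N-1)$ of the groups through $n$ contain a given mode $k\ne n$, so Eq.~\eqref{eq:blocks} gives $\|\bJ_{nk}\|_F\le4\epsilon$. The block $\bJ_{nn}$ is an average of $K$ matrices $\bF_t$, one for each $t\ni n$, with $\|\bF_t\|_F\le4$ and $E[\bF_t\mid x_n]=\bD_n$. Given $x_n$, the matrices $\bF_t$ and $\bF_{t'}$ are independent unless $t$ and $t'$ share a second mode. By a union bound, this happens for at most a fraction $(L-1)\epsilon$ of the pairs. Thus $E\|\bJ_{nn}-\bD_n\|_F^2\le16(L-1)\epsilon$, and
\begin{equation}\label{eq:close}
E\|\bJ-\bD\|_F^2\le16N(N-1)\epsilon^2+16N(L-1)\epsilon\le32L^2 .
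\end{equation}

\paragraph{Excluding small eigenvalues.}
A crude bound on $\|\bJ^+\|$ will be enough. Take $\bh\perp j\bx$. Let $\bX$ and $\bH$ be the real $N\times2$ matrices whose columns are the real and imaginary parts of $\bx$ and $\bh$. Let $\sigma$ be the least singular value of $\bX$, and let $\mu=\max_n|x_n|^2$. The condition $\bh\perp j\bx$ says that $\bX^T\bH$ is symmetric, so $\bB=\bX\bH^T+\bH\bX^T$ satisfies
\begin{equation}\label{eq:B}
\|\bB\|_F^2=2\|\bX\bH^T\|_F^2+2\|\bX^T\bH\|_F^2\ge2\sigma^2\|\bh\|^2 .
\end{equation}
Put $\phi_{t,q}=\re\big(\overline{z_{t,q}}\sum_l\omega^{ql}h_{n_l}\big)$. The mean of $\phi_{t,q}$ over $q$ is $\frac12\sum_{n\in t}B_{nn}$, and $\phi_{t,0}$ exceeds this mean by $\sum_{\{n,k\}\subset t}B_{nk}$. Since $Q\ge2$,
\begin{equation}\label{eq:phi}
\sum_q\phi_{t,q}^2\ge\frac12\Big(\sum_{n\in t}B_{nn}\Big)^2+\Big(\sum_{\{n,k\}\subset t}B_{nk}\Big)^2 .
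\end{equation}
To sum over $t$, let $b_S$ be real numbers indexed by the sets $S$ of $r$ modes, where $r$ is $1$ or $2$. Then
\[
\sum_t\Big(\sum_{S\subset t}b_S\Big)^2
=\sum_{i=0}^r\binom{N-2r}{L-2r+i}\sum_{|U|=i}\Big(\sum_{S\supset U}b_S\Big)^2
\ge\kappa\sum_Sb_S^2,\qquad\kappa=\binom{N-4}{L-2}.
\]
Indeed, if $|S\cap S'|=p$, then by Vandermonde's identity $b_Sb_{S'}$ has coefficient $\binom{N-2r+p}{L-2r+p}$ on both sides of the equality. The inequality keeps only the term $i=r$, whose coefficient is at least $\kappa$. Now $|z_{t,q}|^2\le L^2\mu$, so Eqs.~\eqref{eq:J}, \eqref{eq:phi} and \eqref{eq:B} give
\[
\langle\bh,\bJ\bh\rangle=\frac4{QK}\sum_{t,q}\frac{\phi_{t,q}^2}{|z_{t,q}|^2}
\ge\frac{2\kappa\|\bB\|_F^2}{QKL^2\mu}\ge\frac{4\kappa\sigma^2}{QKL^2\mu}\|\bh\|^2 .
\]
Almost surely $\sigma>0$, which proves the claim about the null space. Since $\kappa/K\sim(L-1)/N$, we also obtain
\begin{equation}\label{eq:gap}
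\|\bJ^+\|=O(N\mu/\sigma^2).
\end{equation}

\paragraph{Inversion.}
Let $\boldsymbol\Pi=\bI-\bJ^+\bJ$, the rank-one projection onto $j\bx$. Then
\[
\bJ^+-\bD^{-1}=\big(\bJ^+(\bD-\bJ)-\boldsymbol\Pi\big)\bD^{-1},
\]
and so
\[
\|\bJ^+-\bD^{-1}\|_1\le\big(\|\bJ^+\|\,\|\bJ-\bD\|_F+1\big)\,\|\bD^{-1}\|_F .
\]
We estimate the three norms on the right.
\begin{itemize}
\item The variable $\mu$ is a maximum of $N$ standard exponential variables, so its eighth-moment norm is $O(\log N)$. Also $\sigma^{-2}\le\Tr(\bX^T\bX)^{-1}$, a sum of two variables distributed as $2/\chi^2_{N-1}$, whose eighth-moment norm is $O(1/N)$. By Eq.~\eqref{eq:gap}, the fourth-moment norm of $\|\bJ^+\|$ is $O(\log N)$.
\item By Eq.~\eqref{eq:close}, the second-moment norm of $\|\bJ-\bD\|_F$ is $O(1)$.
\item By Eq.~\eqref{eq:D}, $\|\bD^{-1}\|_F^2\le\sum_n(1+s_n^2/4)^2$, so the fourth-moment norm of $\|\bD^{-1}\|_F$ is $O(\sqrt N)$.
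\end{itemize}
H\"older's inequality now gives
\begin{equation}\label{eq:tracenorm}
E\|\bJ^+-\bD^{-1}\|_1=O(\sqrt N\log N).
\end{equation}
Finally, $\Tr\bD^{-1}$ is a sum of $N$ independent, identically distributed variables with mean $c_L$ and finite variance, so $E|\Tr\bD^{-1}-Nc_L|=O(\sqrt N)$. This completes the proof of Eq.~\eqref{eq:main}. Since $c_L\to1$, the network comes arbitrarily close to the quantum limit.

\subsection*{Choice of Reference Mode}

The proof above is complete, and this subsection only translates it into the convention of~\cite{bsw}, where one mode is declared to be real. Let $\be_n$ be the unit vector supported on mode $n$ with entry $jx_n/|x_n|$. Fixing the phase of $x_n$ restricts $\bh$ to $\be_n^\perp$. The map $\mathbf{P}\bh=\bh-j\bx\,\langle\be_n,\bh\rangle/|x_n|$ carries $(j\bx)^\perp$ onto $\be_n^\perp$ and preserves $\langle\bh,\bJ\bh\rangle$. The bound in this convention is therefore
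\[
T_n=\Tr(\mathbf{P}\bJ^+\mathbf{P}^T)=\Tr\bJ^++\frac{\|\bx\|^2}{|x_n|^2}\,\langle\be_n,\bJ^+\be_n\rangle .
\]
For any $\bA$ with a finite bound, $\|\bJ\|\le4$ implies that the last term is at least $(\|\bx\|^2-|x_n|^2)/(4|x_n|^2)$. If $n$ is named in advance, this quantity is of order $N$ and has infinite mean. No reference-free system can then reach one per mode, because the phase error of mode $n$ rotates the entire estimate.

A bright mode avoids this loss. The proportion of modes with $|x_n|^2\ge L$ tends to $e^{-L}$, while $\sum_n|\langle\be_n,(\bJ^+-\bD^{-1})\be_n\rangle|=o(N)$ in probability by Eq.~\eqref{eq:tracenorm}. Some such mode therefore has
\[
\langle\be_n,\bJ^+\be_n\rangle\le\frac1{2\eta(s_n)}+o(1)\le\frac{1+s_n}2+o(1),
\]
where we used $1-\eta^2\le s\eta$ again. As $\|\bx\|^2/N\to1$, it follows that
\[
\frac1N\min_nT_n\le c_L+\frac1{L-1}+o(1)
\]
in probability. This bound also tends to one as $L$ grows.

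\section*{Example Measurement Systems}

The limit in Eq.~\eqref{eq:main} does not depend on $Q$. Written out, it is
\[
c_L=\int_0^\infty\frac{(L-1)\,e^{-(L-1)s}}{\eta(s)\,(2-\eta(s))}\,ds .
\]
For the group sizes $L=2,3,4,5$ simulated in~\cite{bsw}, numerical quadrature gives approximately $1.21$, $1.07$, $1.04$ and $1.02$. Even the complete network of two-mode interferometers is within about one decibel of holography.

The moment estimate with which the argument of~\cite{bsw} ends can also be read off. The eigenvalues of $\bJ_{nn}$ are $2\pm2|C_{nn}|$, so our variance bound gives $|C_{nn}|-(1-\eta(s_n))\to0$ in mean square. Using $Ee^{-sr}=(L-1)/(L-1+r)$ in the integral that defines $\eta$, we find
\[
\lim_{N\to\infty}E|C_{nn}|^2=E(1-\eta)^2=1+(L^2-1)\ln\!\Big(1-\frac1{L^2}\Big)\le\frac1{L^2}.
\]

\section*{Discussion}

The network approaches the quantum limit for the same reason that holography does. Each mode meets a reference that is stronger than itself and whose phase varies from detector to detector. The reference is made of unknown modes, but it is drawn afresh from group to group, and by Eq.~\eqref{eq:tracenorm} not knowing it costs nothing per mode as $N$ grows. What remains is the finite strength of the reference, which accounts for the excess $c_L-1$.

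Like the result of~\cite{bsw}, ours concerns the Cram\'er-Rao bound of the network that uses all $\binom NL$ groups. We make no claim about a particular reconstruction algorithm. It would be useful to extend the proof to the randomly thinned networks used in their simulations.

\begin{thebibliography}{99}
\bibitem{bsw} D. J. Brady, T. J. Schulz and C. Wang, Multiscale phase retrieval, arXiv:2012.04891 (2020).
\bibitem{sbw} T. J. Schulz, D. J. Brady and C. Wang, Photon-limited bounds for phase retrieval, \emph{Opt. Express} 29, 16736--16748 (2021).
\bibitem{gm} R. D. Gill and S. Massar, State estimation for large ensembles, \emph{Phys. Rev. A} 61, 042312 (2000).
\bibitem{li} N. Li, C. Ferrie, J. A. Gross, A. Kalev and C. M. Caves, Fisher-symmetric informationally complete measurements for pure states, \emph{Phys. Rev. Lett.} 116, 180402 (2016).
\bibitem{hayashi} M. Hayashi, Asymptotic estimation theory for a finite-dimensional pure state model, \emph{J. Phys. A} 31, 4633 (1998).
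\bibitem{zh} H. Zhu and M. Hayashi, Universally Fisher-symmetric informationally complete measurements, \emph{Phys. Rev. Lett.} 120, 030404 (2018).
\bibitem{lu} J. Lu and K. Sha, Quantum Fisher information matrix via its classical counterpart from random measurements, arXiv:2509.08196 (2025).
\bibitem{xyz} B. Xiao, Z. Yang and H. Zhu, Near-optimal multiparameter pure-state metrology with a constant number of bases, arXiv:2611.17281 (2026).
\bibitem{hoeffding} W. Hoeffding, A class of statistics with asymptotically normal distribution, \emph{Ann. Math. Statist.} 19, 293--325 (1948).
\bibitem{wilson} R. M. Wilson, Incidence matrices of $t$-designs, \emph{Linear Algebra Appl.} 46, 73--82 (1982).
\bibitem{tu} S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht, Low-rank solutions of linear matrix equations via Procrustes flow, \emph{Proc. ICML} (2016).
\bibitem{qian} C. Qian, N. D. Sidiropoulos, K. Huang, L. Huang and H. C. So, Phase retrieval using feasible point pursuit: algorithms and Cram\'er-Rao bound, arXiv:1509.08451 (2015).
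\end{thebibliography}

\end{document}
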